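# Approximate Equilibria with Optimal Worst-Case Error in Generalized Lottery Blotto Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vu, Loiseau and Silva constructed approximate equilibria of the Generalized Colonel Blotto game with $n$ battlefields. For fixed budgets and values bounded away from zero and infinity, their error is a fraction $\tilde O(n^{-1/2})$ of the total value. For the Generalized Lottery Blotto game, their bound has an extra term that is small only when the contest success function is close to winner-takes-all. We remove this term and find the best error attainable in the worst case. For every monotone contest success function, all budgets, all player-specific values and every $\eta>0$, there is a profile in which no player can gain more than half of her largest battlefield value plus $\eta$. The constant $1/2$ cannot be lowered. With the constant $2$, and given oracle access to the contest success function, such a profile can be computed by an algorithm polynomial in the input length and the inverse relative accuracy. For bounded values these relative errors are $O(1/n)$. For a fixed scale-invariant function, fixed budgets and bounded values, we reach $O(n^{-2})$ in polynomial time; this covers the power form with any exponent. We also show that the strategies of Vu, Loiseau and Silva have worst-case relative error $\Theta(1/n)$ in their original winner-takes-all setting.

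## 1 Introduction

In the *Colonel Blotto game*, which goes back to Borel (1921), two players divide fixed budgets among $n$ battlefields, and each battlefield goes to the player who spends more on it. The game is used to model advertising, elections and security. In these applications there are often many battlefields, the players value them differently, and outspending the opponent seldom guarantees a win.

Vu, Loiseau and Silva (2019), henceforth VLS, study two models with these features. The *Generalized Colonel Blotto* (GCB) game allows unequal budgets and player-specific values. The *Generalized Lottery Blotto* (GLB) game also replaces the winner-takes-all rule by an arbitrary contest success function (CSF).

Their main result (their Theorem 4.3) concerns a simple profile, the *independently uniform* (IU) strategies. With bounded values and fixed budgets, it is an approximate equilibrium of the GCB game whose level of error, that is, the error divided by the total value, is $\tilde O(n^{-1/2})$. For the GLB game they obtain $\tilde O(n^{-1/2})+8\delta$, where $\delta$ measures how far the CSF is from winner-takes-all. This bound need not vanish for a fixed CSF. For the power and logit forms with parameter $R$, their guarantee of a level $\varepsilon$ requires $R$ of order at least $(n/\varepsilon)\ln(1/\varepsilon)$.

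*Our first contribution is the optimal error bound for the whole GLB class.* With no assumption on budgets or values, and none on the CSF beyond its definition, each player's regret can be brought arbitrarily close to, or below, half of her largest battlefield value. No smaller constant works for all games (Theorem 5.1). With the constant $2$ in place of $1/2$, the profile can be computed efficiently from an oracle for the CSF (Theorem 5.2). For bounded values, the level of error is thus $O(1/n)$, with no term $\delta$ and no dependence on the budgets.

*Our second contribution is a level of error $O(n^{-2})$ for scale-invariant CSFs*, when the CSF and the budgets are fixed and the values are bounded (Theorem 5.4). For the power form we describe the strategies directly, and with symmetric tie-breaking the bound is uniform in $R$ (Theorem 5.5). For $R\ge2$, their payoffs are within $O(n^{-2})$ of the winner-takes-all General Lotto payoffs, and this rate is sharp at $R=2$.

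*Our third contribution is the exact rate of the IU strategies* in the GCB game with bounded values and fixed budgets: it is $\Theta(1/n)$ in the worst case (Theorem 4.1).

### 1.1 Related Work

For the winner-takes-all rule, Kovenock and Roberson (2021) solve the General Lotto game, in which budgets bind only in expectation. Perchet, Rigollet and Le Gouic (2022) use a theorem of Wang and Wang (2016) to decide when the Lotto marginals can be coupled into an exact GCB equilibrium. This is possible for bounded values, fixed budgets and large $n$. Bichler and Ghosh (2026a) sample such equilibria exactly. They also give a fully polynomial approximation scheme for arbitrary budgets when values are common and ties are split equally. We do not improve on these results where they apply. They concern the winner-takes-all rule only, and they leave out player-specific values when the coupling condition fails. Theorems 5.1 and 5.2 have neither restriction.

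The discrete constant-sum game can be solved by linear programming (Ahmadinejad et al., 2016). For player-specific values, Bichler and Ghosh (2026b) give a scheme with running-time exponent $O(1/\varepsilon^2)$ and prove PPAD-completeness at inverse-polynomial accuracy. Pollatos and Kontogiannis (2026) prove hardness for monotone piecewise-constant payoffs. The discrete game is a GLB game whose CSF compares integer parts, so a fully polynomial scheme for all GLB games should not be expected.

Work on the power form has concentrated on pure equilibria (Friedman, 1958; Robson, 2005; Kim, Kim and Kim, 2018; Xu and Zhou, 2018; Li and Zheng, 2022), which need not exist for large $R$. For continuous CSFs, mixed equilibria exist by Glicksberg's theorem, which gives neither an algorithm nor the payoffs. Sion and Wolfe (1957) showed that a Blotto-type game can fail to have a value, and our lower bound follows their idea.

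We borrow three tools.

- The single-contest equilibria of Section 3 are due to Nti (1999) and Wang (2010) for $R\le2$, and to Baye, Kovenock and de Vries (1994), Alcalde and Dahm (2010) and Ewerhart (2015) for $R>2$.
- The rounding in Lemma 3.2 is the pivotal method of Deville and Tillé (1998). Bichler and Ghosh (2026a) apply similar rounding to Lotto marginals.
- Relaxing a budget at the cost of one battlefield is a Shapley–Folkman argument, which Bichler and Ghosh (2026b) use to bound best responses.

We include proofs of the versions we need. To our knowledge, the private-level construction behind Theorem 5.1 and the cross-scaling of Section 5.2 are new.

### 1.2 Roadmap and Notation

Section 2 defines the games and Section 3 collects preliminary results. Section 4 treats the GCB game and Section 5 the GLB game. Section 6 concludes, and all proofs are in the appendices. We write $[n]=\{1,\dots,n\}$, use bold letters for vectors, and let $P\in\{A,B\}$ denote a player.

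## 2 Games Formulation

Player $P$ has a budget $X_P>0$ and values $w_i^P>0$ for $i\in[n]$. Put
$$W_P=\sum_i w_i^P,\qquad v_i^P=w_i^P/W_P,\qquad \hat w_P=\max_i w_i^P .$$
A pure strategy of $P$ is a vector in $\mathbb R^n_{\ge0}$ whose sum is at most $X_P$.

**Definition 2.1.** A *CSF* is a pair of Borel functions $\zeta_A,\zeta_B:\mathbb R_{\ge0}^2\to[0,1]$ with $\zeta_A+\zeta_B=1$, such that $\zeta_A(x,y)$ is non-decreasing in $x$ and non-increasing in $y$. In the *GLB game*, the payoffs are
$$\Pi_P(\boldsymbol x,\boldsymbol y)=\sum_i w_i^P\zeta_P(x_i,y_i).$$
The *GCB game* is the case $\zeta=\beta$, where $\beta_A(x,y)$ equals $1$, $\alpha$ or $0$ according as $x>y$, $x=y$ or $x<y$, for a fixed $\alpha\in[0,1]$.

A CSF is *scale-invariant* if $\zeta_A(tx,ty)=\zeta_A(x,y)$ for all $t>0$. Examples are $\beta$ and the *power form*
$$\mu_A^R(x,y)=\frac{\alpha x^R}{\alpha x^R+(1-\alpha)y^R},\qquad \mu^R_A(0,0)=\alpha\in(0,1).$$

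The *regret* of A at a mixed profile is
$$\mathrm{Reg}_A=\sup_{\boldsymbol x}\Pi_A(\boldsymbol x,\sigma_B)-\Pi_A(\sigma_A,\sigma_B),$$
and similarly for B. The profile is an $\varepsilon$-equilibrium if both regrets are at most $\varepsilon$. Some of our results use the assumption of VLS:

$$\underline w\le w_i^P\le\bar w\quad\text{for all } i,P,\qquad \kappa:=\bar w/\underline w. \tag{A0}$$

It implies $1/(\kappa n)\le v_i^P\le\kappa/n$.

In algorithmic statements, budgets and values are rational, and an oracle returns $\zeta_A$ at rational points to any requested accuracy. To *compute* a profile means to produce a sampler for each player.

## 3 Preliminaries

We first describe equilibria of the relaxed game, in which each player pays a price for her resources.

**Definition 3.1.** A *price system* with slack $\eta\in[0,1]$ consists of prices $\lambda_A,\lambda_B>0$ and independent non-negative bounded bids $A_i,B_i$. Their means $m_i^A,m_i^B$ satisfy $\sum_i m_i^P=X_P$. With $p_i^P=\mathbb E\zeta_P(A_i,B_i)$, we require for all $i$ and all $x,y\ge0$ that
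$$\mathbb E\zeta_A(x,B_i)\le p_i^A+\frac{\lambda_A(x-m_i^A)}{v_i^A}+\eta,\qquad \mathbb E\zeta_B(A_i,y)\le p_i^B+\frac{\lambda_B(y-m_i^B)}{v_i^B}+\eta. \tag{3.1}$$
The system has *width* $\theta$ if $A_i\le\theta X_A$ and $B_i\le\theta X_B$ for all $i$. Its *Lotto payoffs* are $U_P=\sum_i v_i^Pp_i^P$.

Taking $x=y=0$ in (3.1), and then summing over $i$, gives
$$\lambda_Pm_i^P/v_i^P\le1+\eta,\qquad \lambda_PX_P\le1+\eta. \tag{3.2}$$

The next lemma couples any given marginals so that the budget is missed by at most one bid.

**Lemma 3.2.** *Let $F_1,\dots,F_k$ be laws on $[0,L]$ whose means sum to $M$. There are a random vector $\boldsymbol Z$ with these marginals and a random index $J$ such that $\sum_{i\ne J}Z_i\le M$, and $\Delta=\sum_iZ_i-M$ satisfies*
$$\mathbb E\Delta=0,\qquad|\Delta|\le L,\qquad\mathbb E\Delta^2\le L^2/4 .$$
*Sampling takes one draw of a pair of points for each $F_i$, and $O(k)$ further steps.*

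We now give price systems for the power form. Let $R\in(0,\infty]$, where $R=\infty$ stands for $\beta$. For finite $R$, multiplying B's budget and bids by $((1-\alpha)/\alpha)^{1/R}$ turns $\mu^R_A$ into $x^R/(x^R+y^R)$ away from the origin. We always make this change of units, which is trivial when $\alpha=1/2$, and then set
$$r=\max\{X_A/X_B,\;X_B/X_A\}.$$

Consider a single contest in which bids have unit cost and the players value the prize at $a\ge b$. Call them strong and weak, and put $\rho=b/a$. For $R<2$, put $\rho_0=\max\{R-1,0\}^{1/R}$. We define a function $k(\rho)$ and bids as follows.

- **(a)** If $R<2$ and $\rho\ge\rho_0$, let $k(\rho)=R\rho^R/(1+\rho^R)^2$. The bids are $ak(\rho)$ and $bk(\rho)$.
- **(b)** If $R<2$ and $\rho<\rho_0$, let $k(\rho)=\rho k(\rho_0)/\rho_0$. The strong player bids $ak(\rho)$. The weak player bids $bk(\rho_0)$ with probability $\rho/\rho_0$, and $0$ otherwise.
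- **(c)** If $R\ge2$, let $k(\rho)=\rho/2$. The strong player bids $bY$. The weak player bids an independent copy of $bY$ with probability $\rho$, and $0$ otherwise.

In (c), $Y$ is a random variable whose law depends only on $R$ and satisfies
$$0<Y\le1,\qquad\mathbb EY=\tfrac12,\qquad\mathbb E\zeta_A(x,Y)\le x\ \text{ for all }x\ge0. \tag{3.3}$$
For $R=\infty$ we take $Y$ uniform. For finite $R$ its existence is proved in Appendix A.

For $\gamma>0$, put $t_i=v_i^A/(\gamma v_i^B)$, $\rho_i=\min\{t_i,1/t_i\}$ and $k_i=k(\rho_i)$. Consider the equation
$$\gamma=\frac{X_B\sum_iv_i^Ak_i}{X_A\sum_iv_i^Bk_i}. \tag{3.4}$$

**Lemma 3.3.** *Equation (3.4) has a positive solution. Given any solution, let $\lambda_P=\sum_iv_i^Pk_i/X_P$. On battlefield $i$, use the bids (a)–(c) for the prizes $a_i=v_i^A/\lambda_A$ and $b_i=v_i^B/\lambda_B$. This is a price system with slack $0$. Under (A0) it has width $2r\kappa^5/n$.*

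For every $R\ge2$, equation (3.4) rearranges to the equation for $\gamma^*$ in VLS, and the Lotto payoffs are those of Kovenock and Roberson. For $R=\infty$, the bids have the uniform-type distributions of VLS.

## 4 Approximate Equilibria of the Generalized Colonel Blotto Game

The IU strategy of A draws the bids of Lemma 3.3 for $R=\infty$ independently. It then allocates $\hat A_i=X_AA_i/\sum_jA_j$, or nothing if the sum is zero. The strategy of B is defined in the same way.

**Theorem 4.1.**

*(i) In every GCB game satisfying (A0), and for every solution of (3.4), the IU strategies satisfy $\mathrm{Reg}_P\le5r\kappa^7\,W_P/n$.*

*(ii) With equal budgets and all values equal, their regret is at least $(1/4-o(1))\,W_P/n$ as $n\to\infty$ through multiples of $3$.*

VLS bound the uniform distance between the IU marginals and the Lotto marginals. A one-sided comparison is enough. Each Lotto distribution function lies below an affine function, so the first-order fluctuations of the normalizing sum average out.

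The bound in (i) deteriorates as the budgets become unequal or the values more varied. The results of Section 5.1 apply to the GCB game too, and do not depend on the budgets.

## 5 Approximate Equilibria of the Generalized Lottery Blotto Game

### 5.1 Arbitrary Contest Success Functions

The following is our main result. Part (i) does not assume (A0) or continuity.

**Theorem 5.1.**

*(i) For every GLB game and every $\eta>0$, there is a finitely supported profile with*
$$\mathrm{Reg}_P\le\tfrac12\hat w_P+\eta\qquad\text{for }P\in\{A,B\}.$$

*(ii) For every $n\ge2$ and $\kappa>1$, there is a GLB game with equal budgets and common values $(\kappa,1,\dots,1)$ in which every profile gives some player a regret of at least*
$$\frac{\kappa-1}{2}\cdot\frac{n-1}{n+2\kappa-2}.$$

In (ii) we have $\hat w_P=\kappa$. Letting $n$ and then $\kappa$ grow shows that the constant $1/2$ is optimal. For fixed $\kappa>1$, the best level of error that can be guaranteed under (A0) is therefore $\Theta(1/n)$.

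To prove (i), we let each player privately draw a level, which restricts her to a finite set of allocations. The set at each level can imitate any deviation almost perfectly against all lower levels of the opponent. Against the other levels, the imitation loses at most one battlefield. The opponent's level is the lower one about half of the time.

That proof is not efficient. A constant factor in the error buys an efficient algorithm.

**Theorem 5.2.** *For every GLB game and rational $\varepsilon\in(0,1)$, a profile with*
$$\mathrm{Reg}_P\le2\hat w_P+\varepsilon W_P$$
*can be computed in time polynomial in the input length and $1/\varepsilon$. Each allocation is then sampled in $O(n)$ arithmetic operations and draws from explicit finite distributions.*

Taking $\varepsilon=1/n$ gives regret at most $3\hat w_P$ in polynomial time. Under (A0) this is a level of error $3\kappa/n$. It holds, for instance, for the logit form with any parameter and any budgets.

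### 5.2 Scale-invariant Contest Success Functions

Under scale invariance, a player can meet her budget by rescaling her bids. The difficulty is that the scaling factor is correlated with the bids it multiplies. We avoid this by letting each half of the battlefields absorb the excess of the other half.

Take a price system of width $\theta\le1/5$. The *cross-scaled strategy* of a player with budget $X$ is defined as follows.

1. Split $[n]$ into two groups whose total mean bids $M_1,M_2$ differ by at most $\theta X$. Adding each battlefield to the currently lighter group achieves this.
2. Independently for the two groups, draw the bids by Lemma 3.2. Let their sums be $M_1+\Delta_1$ and $M_2+\Delta_2$.
3. Multiply the bids of group 1 by $c(1-\Delta_2/M_1)$, and those of group 2 by $c(1-\Delta_1/M_2)$, where $c=(1+25\theta^2/6)^{-1}$.

**Proposition 5.3.** *Let $\zeta$ be scale-invariant, and take a price system with slack $\eta$ and width $\theta\le1/5$. Put $\delta=8\theta^2(1+\eta)+\eta$. The cross-scaled strategies respect the budgets. Under them, $P$ earns within $\delta W_P$ of $U_PW_P$, and no deviation earns her more than $(U_P+\delta)W_P$. In particular, $\mathrm{Reg}_P\le2\delta W_P$.*

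No smoothness of $\zeta$ is needed. Finding a price system of width $O(1/n)$ then gives the next result.

**Theorem 5.4.** *Fix a scale-invariant CSF, the budgets and $\kappa$. There is a constant $C$ such that, for every $n$ and all values satisfying (A0), a profile with $\mathrm{Reg}_P\le CW_P/n^2$ can be computed in polynomial time.*

### 5.3 The Power Form

Applying Proposition 5.3 to Lemma 3.3, with $\eta=0$ and $\theta=2r\kappa^5/n$, gives explicit constants.

**Theorem 5.5.** *Let $R\in(0,\infty]$, assume (A0), and let $n\ge10r\kappa^5$. For every solution of (3.4), the cross-scaled strategies satisfy*
$$\mathrm{Reg}_P\le\frac{64\,r^2\kappa^{10}}{n^2}\,W_P,$$
*and their payoffs differ from $U_PW_P$ by at most half of this bound.*

For $\alpha=1/2$ the bound does not involve $R$, and for $R\ge2$ neither does $U_P$. Suppose also that values are common and $X_A\le X_B$. Then, for every $R\ge2$, the fraction of the total value that A can guarantee is $X_A/(2X_B)+O(n^{-2})$, as under winner-takes-all. So these payoffs arise without $R$ growing with $n$.

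The strategies are explicit up to the root of (3.4) and, for $2<R<\infty$, the law of $Y$, for which we have no closed form. Theorem 5.4 does not need that law.

Finally, the order $n^{-2}$ in Theorem 5.5 cannot be improved for the regrets and the payoffs together.

**Proposition 5.6.** *Let $R=2$, $\alpha=1/2$ and $n\ge2$. Let all values equal $1$, and let $X_B=n$ and $X_A=\lfloor n/2\rfloor+\frac12$. Then every profile satisfies*
$$\frac{\mathrm{Reg}_B}{W_B}+\left|\frac{\Pi_A}{W_A}-U_A\right|\ge\frac1{20n^2}.$$

## 6 Conclusion

Across all GLB games, the best error that can be guaranteed is half of the largest battlefield value, and an efficient algorithm comes within a factor of about four of it. For a fixed scale-invariant CSF, with fixed budgets and bounded values, the level of error drops to $O(n^{-2})$.

We do not know the best constant attainable in polynomial time. Our lower bound also uses a specially built CSF, so it says nothing about the existence of exact equilibria in the GCB game.

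## Appendix A. Proofs of Results in Section 3

### A.1 Proof of Lemma 3.2

A law $F$ with mean $m$ is a mixture of laws with mean $m$ supported on at most two points $l\le m\le u$. Indeed, give the pair $l=u=m$ the mass $F(\{m\})$. On pairs $l<m<u$, use the measure
$$(u-l)\,F(\mathrm dl)\,F(\mathrm du)\Big/\int(z-m)^+F(\mathrm dz).$$

Draw such a pair $(l_i,u_i)$ for each $i$, and start from the vector $\boldsymbol z$ of means. As long as two coordinates $i,j$ lie strictly inside their intervals, consider the line through $\boldsymbol z$ in direction $\boldsymbol e_i-\boldsymbol e_j$. Move to one of the two points where it leaves the box $\prod_i[l_i,u_i]$, with probabilities that make the mean displacement zero. Each move preserves the sum $M$ and puts another coordinate at an endpoint.

After fewer than $k$ moves, every coordinate except possibly one, $J$, is at an endpoint. Move $z_J$ to $l_J$ or $u_J$, again with mean displacement zero, and call the result $\boldsymbol Z$.

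Given the pairs, $Z_i$ lies in $\{l_i,u_i\}$ and has the same mean as $F_i$. Hence $Z_i$ has law $F_i$. Moreover $\sum_{i\ne J}Z_i=M-z_J\le M$ and $\Delta=Z_J-z_J$. Given $(\boldsymbol z,J)$ and the pairs, $Z_J\in[0,L]$ has mean $z_J$, which gives the three claims on $\Delta$. ∎

### A.2 Proof of Lemma 3.3

*Step 1: existence of $Y$ for $2\le R<\infty$.* For $\epsilon\in(0,1)$, consider the zero-sum game on $[\epsilon,1]^2$ with payoff $\zeta_A(x,y)-\frac12-x+y$. It is continuous and antisymmetric, so it has value $0$ and an optimal strategy $Y_\epsilon$. Put $\varphi(x)=\mathbb E\zeta_A(x,Y_\epsilon)$ and $u=\frac12-\mathbb EY_\epsilon$. Then $\varphi(x)-x\le u$ on $[\epsilon,1]$, with equality on the support of $Y_\epsilon$.

Let $s$ be the least point of the support. If $s=1$, then $u<0$. Otherwise $\varphi'(s)\le1$. Since $\zeta_A(s,Y_\epsilon)\le\frac12$, we get
$$s\ge s\varphi'(s)=R\,\mathbb E[\zeta_A(s,Y_\epsilon)\zeta_B(s,Y_\epsilon)]\ge\tfrac R2\varphi(s)\ge\varphi(s).$$
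So $u\le0$ in both cases, while $x=\epsilon$ gives $u\ge-\epsilon$.

A weak limit point $Y$ as $\epsilon\to0$ therefore has mean $\frac12$ and satisfies $\mathbb E\zeta_A(x,Y)\le x$ for all $x>0$. Letting $x\to0$ shows that $\mathbb P(Y=0)=0$. This proves (3.3).

*Step 2: the bids (a)–(c) are contest equilibria.* In case (a), both first-order conditions hold because $x\,\partial_x\zeta_A=R\zeta_A\zeta_B=k(\rho)$, and symmetrically for B. The weak player earns $b\,(\rho^R/(1+\rho^R)-k(\rho))$. This is non-negative because $R\le1+\rho^R$, and it is zero when $\rho=\rho_0$. The strong player's payoff is then non-negative too.

For $R\le1$ the objectives are concave. For $R>1$, each objective vanishes at $0$, and its derivative is unimodal and equals $-1$ at $0$ and at infinity. A critical point with non-negative value is therefore a global maximum.

In case (b), the positive bids are those of case (a) for the prizes $b/\rho_0$ and $b$. The weak player earns zero there, so she may mix with the bid $0$. For positive bids, the strong player's objective is $a(1-\rho/\rho_0)$ plus her objective in that contest, and at $0$ it is no larger than this.

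In case (c), the weak player wins with probability $\rho/2$, so the payoffs are $a-b$ and $0$. By (3.3), a bid $x$ earns the strong player at most $a(1-\rho)+a\rho x/b-x=a-b$. It earns the weak player at most $0$.

In all three cases the mean bids are $ak(\rho)$ and $bk(\rho)$, and each bid is at most $2/\rho$ times its mean. Also, $k$ is positive and continuous, and
$$0\le \frac{\mathrm d\ln k}{\mathrm d\ln\rho}\le1.$$
In case (a) this derivative is $R(1-\rho^R)/(1+\rho^R)$, which is at most $R$ if $R\le1$ and at most $2-R$ otherwise. In the other cases it is $1$.

*Step 3: prices.* The right side of (3.4) is continuous in $\gamma$ and stays in a compact subinterval of $(0,\infty)$. So (3.4) has a solution. At a solution, $\lambda_A/\lambda_B=\gamma$, hence $a_i/b_i=t_i$. Therefore $m_i^P=v_i^Pk_i/\lambda_P$, and these means sum to $X_P$. The contest equilibrium conditions are exactly (3.1) with $\eta=0$.

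*Step 4: width.* By (3.4) and (A0),
$$t_i=\frac{X_A}{X_B}\cdot\frac{\sum_j(w_j^B/w_i^B)k_j}{\sum_j(w_j^A/w_i^A)k_j}\in\frac{X_A}{X_B}\,[\kappa^{-2},\kappa^2].$$
Thus $1/\rho_i\le r\kappa^2$. Next, $t_i/t_j\le\kappa^2$ for all $i,j$. This gives $\rho_i/\rho_j\le\kappa^2$, and then $k_i/k_j\le\kappa^2$ by Step 2. Hence
$$\frac{m_i^P}{X_P}=\frac{v_i^Pk_i}{\sum_jv_j^Pk_j}\le\frac{\kappa^3}n .$$
Each bid is at most $2m_i^P/\rho_i\le2r\kappa^5X_P/n$. ∎

## Appendix B. Proof of Theorem 4.1

**(i)** Let $\theta=2r\kappa^5/n$. The claimed bound is $\frac52\kappa^2\theta W_P$, so we may assume $\theta\le\frac12$.

The bid $A_i$ is supported on $[0,\ell_i]$, where $\ell_i=\min\{a_i,b_i\}\le\theta X_A$. By case (c), its distribution function is
$$F_i(y)=\min\{1,\,F_i(0)+y/b_i\},\qquad F_i(0)=p_i^B-m_i^B/b_i .$$
Put $Z_i=\sum_{j\ne i}A_j$. For $y<X_A$, we have $\hat A_i\le y$ exactly when $A_i\le yZ_i/(X_A-y)$. Since $Z_i$ is independent of $A_i$ and $\mathbb EZ_i\le X_A$, for $y\le\ell_i$ we obtain
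$$\mathbb P(\hat A_i\le y)\le F_i(0)+\frac{y\,\mathbb EZ_i}{b_i(X_A-y)}\le F_i(0)+\frac{(1+2\theta)y}{b_i}.$$
For $y>\ell_i$ the last expression exceeds $1$. Therefore, for all $y\ge0$,
$$\mathbb E\beta_B(\hat A_i,y)\le p_i^B+\frac{\lambda_B\big((1+2\theta)y-m_i^B\big)}{v_i^B}. \tag{B.1}$$
The same holds with the players exchanged. As $\lambda_PX_P=\sum_iv_i^Pk_i\le\frac12$, summing shows that no deviation earns $P$ more than $(U_P+\theta)W_P$.

It remains to bound the IU payoffs from below. Jensen's inequality, applied conditionally on $B_i$, gives
$$\mathbb E\hat B_i\ge\mathbb E\frac{X_BB_i}{B_i+X_B-m_i^B}\ge(1-\theta)m_i^B .$$
So the numbers $d_i=(1+2\theta)\mathbb E\hat B_i-(1-\theta)m_i^B$ are non-negative, and their sum is at most $3\theta X_B$. By (B.1), A wins battlefield $i$ with probability at least $p_i^A-\lambda_Bd_i/v_i^B$. Since $v_i^A/v_i^B\le\kappa^2$, her payoff is at least $(U_A-\frac32\kappa^2\theta)W_A$. The same argument applies to B, and (i) follows.

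**(ii)** Let the budgets and values equal $1$. The bids are uniform on $[0,2/n]$, and each player earns $n/2$. Let B put $y=3/(2n)$ on each of $2n/3$ battlefields. She wins each of them with probability
$$\mathbb E\min\Big\{1,\frac{3Z_i}{4(1-y)}\Big\}=\frac34\cdot\frac{1-1/n}{1-3/(2n)}-e^{-\Omega(n)}.$$
Here we used $Z_i\le2$ and Hoeffding's inequality. Her payoff is thus at least $n/2+1/4-o(1)$, and $W_B=n$. ∎

## Appendix C. Proofs of Results in Section 5.1

### C.1 Proof of Theorem 5.1(i)

**Lemma C.1.** *Let $T$ be a finite set of pure strategies of B, and let $\epsilon>0$. There is a finite set $S$ of pure strategies of A such that every pure strategy $\boldsymbol x$ has an $\boldsymbol x'\in S$ with*

1. *$\Pi_A(\boldsymbol x',\boldsymbol y)\ge\Pi_A(\boldsymbol x,\boldsymbol y)-\epsilon$ for all $\boldsymbol y\in T$;*
2. *$\Pi_A(\boldsymbol x',\boldsymbol y)\ge\Pi_A(\boldsymbol x,\boldsymbol y)-\hat w_A$ for all $\boldsymbol y$.*

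*The same holds with the players exchanged.*

*Proof.* For each $i$, partition $[0,X_A]$ according to the values of $\lfloor W_A\zeta_A(x,y_i)/\epsilon\rfloor$ for $\boldsymbol y\in T$. By monotonicity, the classes are finitely many intervals, possibly single points. Their products partition $[0,X_A]^n$ into finitely many cells. It suffices to treat one cell $Q$ that contains a feasible point.

Let $\boldsymbol a$ be the vector of left endpoints of $Q$, and let $s=X_A-\sum_ia_i\ge0$. If $s=0$, the only feasible point of $Q$ is $\boldsymbol a$, and we put it in $S$.

If $s>0$, let $h=s/(2n^2)$ and choose $\boldsymbol c\in Q$ with $c_i\le a_i+h$ for all $i$. Put in $S$ the finitely many feasible points of $\boldsymbol c+h\mathbb Z_{\ge0}^n$.

Given a feasible $\boldsymbol x\in Q$, let $\boldsymbol x''$ be the least point of $\boldsymbol c+h\mathbb Z_{\ge0}^n$ that dominates $\boldsymbol x$. Then $x_i''\le x_i+h$ for all $i$. If $\boldsymbol x''$ is feasible, take $\boldsymbol x'=\boldsymbol x''$. Otherwise $\sum_i(x_i''-c_i)>s-nh$, so some $j$ satisfies
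$$x_j''-c_j>s/n-h\ge nh .$$
Obtain $\boldsymbol x'$ by resetting coordinate $j$ to $c_j$. Its sum is at most $X_A+nh-nh$, so $\boldsymbol x'\in S$.

In both cases $\boldsymbol x'\ge\boldsymbol c$, and $\boldsymbol c$ lies in the same cell as $\boldsymbol x$. This gives property 1. Also $x_i'\ge x_i$ for all but at most one $i$, which gives property 2. ∎

Fix an integer $K$ and let $\epsilon=\eta/2$. For $k=1,\dots,K$ in turn, let $S_k$ be given by Lemma C.1 for $T_1\cup\dots\cup T_{k-1}$. Let $T_k$ be given by its counterpart for $S_1\cup\dots\cup S_{k-1}$. For $k=1$ these unions are empty.

Consider the finite game in which A picks $(\boldsymbol x^k)_k\in\prod_kS_k$, B picks $(\boldsymbol y^l)_l\in\prod_lT_l$, and $P$ receives $K^{-2}\sum_{k,l}\Pi_P(\boldsymbol x^k,\boldsymbol y^l)$. Take a mixed Nash equilibrium, with marginals $\sigma_A^k$ and $\sigma_B^l$. Put $\sigma_P=K^{-1}\sum_k\sigma_P^k$.

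A's payoff in the finite game is a sum over $k$, and her strategy set is a product. Hence each $\sigma_A^k$ is a best response to $\sigma_B$ among strategies on $S_k$.

Let $\boldsymbol x$ be any pure strategy, and let $\boldsymbol x'\in S_k$ be as in Lemma C.1. Use property 1 against the levels $l<k$ and property 2 against the levels $l\ge k$. This gives
$$\Pi_A(\sigma_A^k,\sigma_B)\ge\Pi_A(\boldsymbol x',\sigma_B)\ge\Pi_A(\boldsymbol x,\sigma_B)-\epsilon-\frac{K-k+1}{K}\,\hat w_A .$$
Averaging over $k$ yields
$$\mathrm{Reg}_A\le\epsilon+\frac{K+1}{2K}\,\hat w_A .$$
The same holds for B, and it remains to take $K$ large. ∎

### C.2 Proof of Theorem 5.1(ii)

Let both budgets be $1$, and let $W=\kappa+n-1$ be the total value. Define $h(x,y)=\operatorname{sign}(x-y)$ if $\max\{x,y\}>\frac12$, and $h(x,y)=0$ otherwise. This function is antisymmetric and non-decreasing in $x$. Put
$$p=\frac{2\kappa-1}{2(n+2\kappa-2)},\qquad q=\frac{n-1}{2(n+2\kappa-2)},$$
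$$\zeta_A(x,y)=\tfrac12+p\,(\mathbf 1_{x>0}-\mathbf 1_{y>0})+q\,h(x,y).$$
Since $p+q=\frac12$, this defines a CSF. The game is symmetric and constant-sum.

Let $\boldsymbol x^t=(1-t,\frac t{n-1},\dots,\frac t{n-1})$, and fix a pure strategy $\boldsymbol y$. For all sufficiently small $t>0$, one of the following holds.

- If $y_1<1$, then $h=1$ on battlefield 1. At most one other battlefield has $h=-1$, because at most one $y_j$ exceeds $\frac12$. The terms in $p$ are non-negative. So $\Pi_A(\boldsymbol x^t,\boldsymbol y)\ge W/2+q(\kappa-1)$.
- If $y_1=1$, then all other $y_j$ vanish. So $\Pi_A(\boldsymbol x^t,\boldsymbol y)=W/2+p(n-1)-q\kappa=W/2+q(\kappa-1)$.

By Fatou's lemma, $\sup_{\boldsymbol x}\Pi_A(\boldsymbol x,\sigma_B)\ge W/2+q(\kappa-1)$ for every mixed $\sigma_B$. By symmetry the same holds for B. In any profile some player earns at most $W/2$, so her regret is at least $q(\kappa-1)$. ∎

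### C.3 Proof of Theorem 5.2

Replacing $\zeta_A(x,y)$ by $\zeta_A(X_Ax,X_By)$, we may assume that both budgets are $1$.

**Lemma C.2.** *Suppose all $v_i^P\ge\underline v>0$, and let $\eta\in(0,1)$. In time polynomial in the input length, $1/\eta$ and $1/\underline v$, one can compute prices $\lambda\in[0,1]^2$ and finitely supported laws of bids $A_i,B_i\in[0,1]$ such that:*

1. *$e_P:=\sum_im_i^P\le1$, with equality if $\lambda_P>0$;*
2. *(3.1) holds for all $x,y\in[0,1]$;*
3. *if $\lambda_P>\eta$, then $P$'s bid on battlefield $i$ is at most $v_i^P/(\lambda_P-\eta)$.*

*Proof.* Let $h=1/\lceil12/(\eta\underline v)\rceil$ and $s=h/\underline v$, so that $h\le s\le\eta/12$. Let $G=\{0,h,2h,\dots,1\}$. Choose a rational function $M:G^2\to[0,1]$ within $h$ of $\zeta_A$.

For $\lambda\in[0,1]^2$, consider the zero-sum game on $G\times G$ in which A maximizes
$$H_i^\lambda(x,y)=M(x,y)-\lambda_Ax/v_i^A+\lambda_By/v_i^B .$$
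For every $i$ and every $\lambda\in G^2$, compute a pair of optimal strategies by linear programming. Cut each grid square of prices into two triangles, and extend the strategies affinely on each triangle. This defines laws of $A_i$ and $B_i$ that depend continuously on $\lambda\in[0,1]^2$.

At a grid price with $\lambda_P>0$, any bid above $v_i^P/\lambda_P$ is strictly dominated by $0$. This proves property 3 for every $\lambda$. It also shows that $e_P(\lambda)\le1$ on the side $\lambda_P=1$.

If $\lambda$ lies in a triangle with vertex $\lambda'$, then $|H_i^\lambda-H_i^{\lambda'}|\le2s$. An optimal strategy at $\lambda'$ thus guarantees the value of $H_i^\lambda$ up to $4s$, and so does any mixture of such strategies. The interpolated pair therefore has duality gap at most $8s$. Replacing $M$ by $\zeta_A$ raises this to at most $10s$. The gap bounds each player's gain from deviating, so (3.1) holds on $G$ with slack $10s$. Rounding an arbitrary bid in $[0,1]$ up to $G$ does not lower its winning probability, and raises the right side of (3.1) by at most $s$. This proves property 2 for every $\lambda$.

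Finally, consider the continuous map that sends each $\lambda_P$ to the point of $[0,1]$ nearest to $\lambda_P+e_P(\lambda)-1$. It has a fixed point by Brouwer's theorem. Since $e_P\le1$ when $\lambda_P=1$, this fixed point satisfies property 1.

On each triangle, $e_A$ and $e_B$ are affine. There, property 1 is a union of four linear systems: for each $P$, either $e_P=1$, or $\lambda_P=0$ and $e_P\le1$. Checking all $2/h^2$ triangles finds a solution. ∎

Let $\eta=\varepsilon/3$, and replace each $v_i^P$ by $(v_i^P+\eta/n)/(1+\eta)$. This changes every normalized payoff by at most $\eta$, and it does not increase $\max_iv_i^P$. Apply Lemma C.2 with $\underline v=\eta/(2n)$.

Each player draws her bids by Lemma 3.2 and then sets coordinate $J$ to zero. The resulting allocations $\hat{\boldsymbol A}$ and $\hat{\boldsymbol B}$ are feasible. They lie below the original bids $\boldsymbol A$ and $\boldsymbol B$ and differ from them in at most one coordinate.

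Write $\pi$ for A's expected normalized payoff with the modified values, and $\hat v=\hat w_A/W_A$. For every pure strategy $\boldsymbol x$, properties 1 and 2 give
$$\pi(\boldsymbol x,\hat{\boldsymbol B})\le\pi(\boldsymbol x,\boldsymbol B)+\hat v\le\pi(\boldsymbol A,\boldsymbol B)+\lambda_A(1-e_A)+\eta+\hat v=\pi(\boldsymbol A,\boldsymbol B)+\eta+\hat v .$$
By monotonicity,
$$\pi(\hat{\boldsymbol A},\hat{\boldsymbol B})\ge\pi(\hat{\boldsymbol A},\boldsymbol B)\ge\pi(\boldsymbol A,\boldsymbol B)-\hat v .$$
Restoring the original values adds at most $2\eta$ to the normalized regret. Hence $\mathrm{Reg}_A\le2\hat w_A+\varepsilon W_A$, and likewise for B. The laws of the pairs in Lemma 3.2 have polynomially many atoms and can be tabulated in advance. ∎

## Appendix D. Proofs of Results in Sections 5.2 and 5.3

### D.1 Proof of Proposition 5.3

*Feasibility.* We have $M_1,M_2\ge(1-\theta)X/2$ and $M_1M_2\ge(1-\theta^2)X^2/4$. Since $|\Delta_1|,|\Delta_2|\le\theta X$, the total allocation is
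$$c\Big[(M_1+\Delta_1)\Big(1-\frac{\Delta_2}{M_1}\Big)+(M_2+\Delta_2)\Big(1-\frac{\Delta_1}{M_2}\Big)\Big]=cX\Big(1-\frac{\Delta_1\Delta_2}{M_1M_2}\Big)\le cX\Big(1+\frac{25}6\theta^2\Big)=X .$$

*The scaling factors.* Each bid is multiplied by a factor $S=c(1-u)$ that is *independent of that bid*, because $u$ depends only on the other group. By Lemma 3.2,
$$\mathbb Eu=0,\qquad|u|\le\frac{2\theta}{1-\theta}\le\frac12,\qquad\mathbb Eu^2\le\frac{\theta^2}{(1-\theta)^2}\le\frac{25}{16}\theta^2 .$$
So $S>0$ and $\mathbb ES\le1$. Using $1/(1-u)\le1+u+2u^2$, we also get
$$\mathbb E[1/S]\le\Big(1+\frac{25}6\theta^2\Big)\Big(1+\frac{25}8\theta^2\Big)\le1+8\theta^2 .$$

*Payoffs.* Let $S_iA_i$ and $T_iB_i$ be the allocations on battlefield $i$. Scale invariance, independence and (3.1) give, for all $x\ge0$,
$$\mathbb E\zeta_A(x,T_iB_i)=\mathbb E\zeta_A(x/T_i,B_i)\le p_i^A+\frac{\lambda_A\big((1+8\theta^2)x-m_i^A\big)}{v_i^A}+\eta. \tag{D.1}$$
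Multiply by $v_i^A$, sum over $i$ and use (3.2). This shows that no deviation earns A more than $(U_A+\delta)W_A$.

Next, integrate (D.1) over $x=S_iA_i$, whose mean is at most $m_i^A$. By (3.2), A wins battlefield $i$ with probability at most $p_i^A+\delta$. The same statements hold for B. The two winning probabilities sum to $1=p_i^A+p_i^B$, so each is within $\delta$ of $p_i^P$. The claim on payoffs follows. ∎

### D.2 Proof of Theorem 5.4

Rescale the budgets to $1$; this preserves scale invariance. Let $f(t)=\zeta_A(t,1)$, and let $f_-\le f_+$ be its limits as $t\downarrow0$ and $t\to\infty$. If $f_-=f_+$, the CSF is constant on positive bids, and splitting each budget equally is an exact equilibrium. So assume $f_-<f_+$.

It suffices to treat large $n$. Apply Lemma C.2 with $\eta=n^{-2}$ and $\underline v=1/(\kappa n)$. We first show that the prices stay away from zero. Put $\bar p=\frac1n\sum_ip_i^A$, and let $1\le K\le\sqrt n$.

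By Markov's inequality, $\frac1n\sum_i\mathbb P(B_i>K/n)\le1/K$. When $B_i\le K/n$, the bid $x=K^2/n$ wins with probability at least $f(K)$. Averaging (3.1) over $i$ at this bid gives
$$\bar p\ge f(K)-1/K-\kappa K^2\lambda_A-\eta. \tag{D.2}$$
The same argument for B gives
$$\bar p\le f(1/K)+1/K+\kappa K^2\lambda_B+\eta. \tag{D.3}$$
Every positive bid of B wins with probability at least $1-f_+$. Let $y\downarrow0$ in (3.1), average over $i$, and use $v_i^B\le\kappa/n$ and $\lambda_Be_B=\lambda_B$. This gives
$$\bar p\le f_+-\lambda_B/\kappa+\eta. \tag{D.4}$$

Suppose that $\lambda_A\to0$ along a sequence of games with $n\to\infty$. Since $K$ is arbitrary, (D.2) gives $\liminf\bar p\ge f_+$. Then (D.4) forces $\lambda_B\to0$, and (D.3) gives $\limsup\bar p\le f_-$. This is a contradiction. The case $\lambda_B\to0$ is symmetric. Hence there is $\lambda_0>0$, depending only on the CSF, the budgets and $\kappa$, such that $\lambda_A,\lambda_B\ge\lambda_0$ for all large $n$.

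For large $n$, Lemma C.2 now gives $e_A=e_B=1$ and bounds all bids by $\theta=2\kappa/(\lambda_0n)\le1/5$. For a bid above $1$, the right side of (3.1) is at least $\lambda_0(1-\theta)n/\kappa\ge1$. So (3.1) holds for all bids.

We have thus computed a price system with slack $n^{-2}$ and width $O(1/n)$, and Proposition 5.3 completes the proof. ∎

### D.3 Proof of Proposition 5.6

Here $W_A=W_B=n$ and $U_A=X_A/(2n)$. Let B play $(1,\dots,1)$. By monotonicity we may assume that A spends her whole budget. She then earns
$$\sum_i\frac{x_i^2}{1+x_i^2}=\frac{X_A}2-\sum_ig(x_i),\qquad g(x)=\frac{x(1-x)^2}{2(1+x^2)}\ge0 .$$

If some $x_i>2$, then $g(x_i)\ge g(2)=1/5$. Otherwise, let $d_i$ be the distance from $x_i$ to $\{0,1\}$. On $[0,\frac12]$ we have $g(x)\ge x/10\ge x^2/5$, and on $[\frac12,2]$ we have $g(x)\ge(1-x)^2/5$. So $g(x_i)\ge d_i^2/5$. Since $X_A$ is a half-integer, $\sum_id_i\ge\frac12$, and the Cauchy–Schwarz inequality gives $\sum_ig(x_i)\ge1/(20n)$.

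In both cases B holds A to at most $nU_A-1/(20n)$. The game is constant-sum, so every profile satisfies
$$\mathrm{Reg}_B\ge\Pi_A-nU_A+\frac1{20n}.$$
Dividing by $n$ proves the claim. ∎
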